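# The path dependence of least Frobenius norm updating of quadratic models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell's least Frobenius norm method revises a quadratic model of a function $F$ of $n$ variables whenever one of $m$ interpolation points is replaced. We ask which models can occur if the points leave their positions and later return. We assume that $n\ge2$, that $n+2\le m<\frac12(n+1)(n+2)$, and that $F$ is continuous. One point of a poised set is fixed, and the others are confined to arbitrarily small balls. Unless $F$ agrees with a single quadratic on this region, any interpolating quadratic can be changed exactly into any other. From a given start, the number of updates needed to reach a large second derivative matrix $G$ is of order $\|G\|^2$, and the greatest growth of these matrices in $k$ updates is of order $k^{1/2}$. If the region shrinks, with regularly decreasing radii $\rho_k$, to a point where $F$ is $C^3$ and has a nonzero third derivative, then boundedness is guaranteed if and only if $\sum\rho_k^2$ is finite. We also show that the random points of Powell's first numerical test give unbounded matrices with probability one, if $F$ is not quadratic on any open set.

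## 1. Introduction

Suppose that a function $F$ of $n$ variables is being minimized without derivatives, by an algorithm that keeps a set of points $X=(x_1,\ldots,x_m)$ and a quadratic polynomial $Q$ such that

$$Q(x_i)=F(x_i),\qquad i=1,2,\ldots,m. \tag{1.1}$$

A quadratic has $m^*=\frac12(n+1)(n+2)$ coefficients. We assume throughout that $n\ge2$ and $n+2\le m<m^*$, which includes the usual choice $m=2n+1$, and we put $N=m^*-m$. We call $X$ *poised* if the conditions (1.1) are linearly independent and no hyperplane contains all the points.

When the replacement of a point gives a new poised set, the method of Powell (2004) picks the new interpolant $Q^+$ that minimizes $\|\nabla^2Q^+-\nabla^2Q\|$. Here and below, symmetric matrices are measured by the Frobenius norm. This method is the basis of NEWUOA (Powell, 2006). Its main theoretical support is that, if $F$ is quadratic, then

$$\|\nabla^2Q^+-\nabla^2F\|^2=\|\nabla^2Q-\nabla^2F\|^2-\|\nabla^2Q^+-\nabla^2Q\|^2. \tag{1.2}$$

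The $N$ degrees of freedom that are left by equations (1.1) hold the memory of the method. We ask what this memory can contain. If the points make an excursion and come back, which models can come back with them?

We exclude poor geometry in the following way. Let $\bar X=(\bar x_1,\ldots,\bar x_m)$ be any poised set, let $U_1=\{\bar x_1\}$, and let $U_j$, $j\ge2$, be the closed ball with centre $\bar x_j$ and radius $\delta>0$. We require $\delta$ to be so small that every set in $\mathcal U=U_1\times\cdots\times U_m$ is poised. A *move* replaces a point $x_t$, $t\ge2$, by any point $x^+\in U_t$ and updates $Q$. A *round trip* is a finite sequence of moves that begins and ends at $\bar X$. The fixed point $\bar x_1$ may be regarded as the best vector of variables so far.

We assume that $F$ is continuous on $U=U_1\cup\cdots\cup U_m$, and we call it *nonquadratic* if no polynomial of degree at most two agrees with it throughout $U$. A quadratic with an error in the single value $F(\bar x_1)$ is nonquadratic in this sense.

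We prove that, for every nonquadratic $F$, each interpolating quadratic can be changed into each other one by a round trip. In contrast, if $F$ is quadratic and $N\ge2$, then the closure of the set of attainable models is exactly the ball that is allowed by equation (1.2). Thus the protection given by (1.2) is lost completely under any nonquadratic perturbation of $F$. This happens even near the set $\{0,\pm e_1,\ldots,\pm e_n\}$, whose poisedness is optimal (Ragonneau and Zhang, 2024).

The question is relevant to convergence theory. Minimizing $\|\nabla^2Q^+\|$ itself gives bounded matrices on well poised sets when $\nabla F$ is Lipschitz continuous (Conn, Scheinberg and Vicente, 2009, Section 5.3). For more general models a bound is usually assumed or enforced, as in the recent analysis of Chaudhry, Scheinberg and Sun (2026), and unbounded matrices can worsen the complexity of trust region methods (Leconte and Orban, 2023). Our results show that, for the updating method at a fixed scale, poisedness alone provides such a bound only when $F$ is quadratic.

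Each update is an orthogonal projection onto an affine space. Projections onto finitely many affine spaces give bounded sequences in any order (Aharoni, Duchet and Wajnryb, 1984; Meshulam, 1996; see also Bauschke and Tung, 2025). Drift for particular infinite sequences of inconsistent equations is known in adaptive filtering (Sethares, Lawrence, Johnson and Bitmead, 1986). We borrow two ideas from other subjects. The transport that belongs to a varying projection is due to Kato (1950). Further, least norm corrections may fail to restore a redundant robot arm after a closed path, which Shamir and Yomdin (1988) explain by an integrability condition. The new work is to determine all the effects of closed paths for quadratic interpolation, and to reproduce them exactly by a controlled number of updates.

In Section 2 we derive the limit of small moves and estimate its error. The group of changes that closed paths cause in this limit is found in Section 3. Section 4 gives the theorem on round trips. The growth of $\nabla^2Q$, in a fixed and in a shrinking region, is the subject of Section 5. Finally, Section 6 treats random points and discusses the scope of the results.

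## 2. The limit of small moves

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with the Frobenius scalar product. For quadratics we write $\langle p,q\rangle=\langle\nabla^2p,\nabla^2q\rangle$. If $X$ is poised, then the quadratics that vanish on $X$ form a space $\mathcal N(X)$ of dimension $N$. They are determined by their second derivatives, so we regard $\mathcal N(X)$ also as a subspace of $\mathcal S$, and we let $\Pi(X)$ be the orthogonal projection onto it.

The Lagrange function $\ell_j$ is the quadratic that satisfies $\ell_j(x_i)=\delta_{ij}$ and is orthogonal to $\mathcal N(X)$. Let $W$ be the symmetric matrix of the system (2.8) of Powell (2004), and let $H=W^{-1}$. His equations (5.2) and (5.3) state that $\sum_sH_{st}=0$, $\sum_sH_{st}x_s=0$ and $\nabla^2\ell_t=\sum_sH_{st}x_sx_s^T$, where $s$ and $t$ are in $[1,m]$. Hence every quadratic $p$ has the property

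$$\langle\ell_t,p\rangle=2\sum_{s=1}^mH_{st}\,p(x_s). \tag{2.1}$$

We note that $H$, $\ell_j$ and $\Pi$ are rational functions of $X$ that are smooth on the poised sets.

The second derivative matrices of the interpolants to $F$ form the affine space

$$\mathcal A(X)=B(X)+\mathcal N(X),\qquad B(X)=\sum_{j=1}^mF(x_j)\,\nabla^2\ell_j, \tag{2.2}$$

and each of them determines its interpolant. Because $\Pi(X)B(X)=0$, the update of $G=\nabla^2Q$ for a new set $X^+$ is

$$G^+=B(X^+)+\Pi(X^+)\,G. \tag{2.3}$$

This map does not increase distances, and it gives the bound

$$\|G^+\|^2\le\|G\|^2+\|B(X^+)\|^2. \tag{2.4}$$

The *interior* of $\mathcal U$ consists of the sets whose points $x_j$, $j\ge2$, are in the open balls. A *path* is a piecewise smooth map $\gamma$ from $[0,1]$ to the interior. We write $\Pi(s)$ and $B(s)$ for the values at $\gamma(s)$. The *transport* of $G(0)\in\mathcal A(\gamma(0))$ is defined by

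$$G(s)=B(s)+Z(s),\qquad Z'=\Pi'\,(Z+B). \tag{2.5}$$

No derivatives of $F$ occur here. The identity $\Pi'=\Pi'\Pi+\Pi\Pi'$ implies $(Z-\Pi Z)'=-\Pi'(Z-\Pi Z)$, so $G(s)$ stays in $\mathcal A(\gamma(s))$. It also implies $\Pi\Pi'\Pi=0$, so the distance between two solutions is constant. Thus transport is an affine isometry, which is inverted by reversing the path. Its linear part is the transport for $F=0$.

The following lemma allows perturbations of $B$, because they are needed in Section 5.

**Lemma 1:** For all positive $c$ and $\varepsilon$, there are positive constants $C$ and $\eta$ with the following property. Let $\gamma$ be a path with $\|\gamma'\|\le c$, and let $Y_j\in\mathcal U$ and $B_j\in\mathcal S$ satisfy

$$\|Y_j-\gamma(j/J)\|\le c/J,\qquad\Pi(Y_j)B_j=0,\qquad\|B_j-B(Y_j)\|\le\eta \tag{2.6}$$

for $j=0,1,\ldots,J$. Let $G_0\in B_0+\mathcal N(Y_0)$, and let $G_j=B_j+\Pi(Y_j)G_{j-1}$ for $j\ge1$. If $G(s)$ is the transport of the element of $\mathcal A(\gamma(0))$ that is nearest to $G_0$, then

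$$\|G_0-G(0)\|+\|G_J-G(1)\|\le\varepsilon+C\,(1+\|G_0\|)/J. \tag{2.7}$$

**Proof:** Put $s_j=j/J$, $\Pi_j=\Pi(Y_j)$ and $M=1+\|G_0\|$. First let $F$ be Lipschitz continuous and let $B_j=B(Y_j)$. Then $G(s)$ is Lipschitz continuous, and both $G(s)$ and $G'(s)$ are $O(M)$. Differentiating $Z=\Pi G$ gives $\Pi(s)G'(s)=0$ almost everywhere.

Let $\tilde G_j=B_j+\Pi_jG(s_j)$ and $D_j=\tilde G_j-G(s_j)$. We have $\Pi_jD_j=0$, and the Lipschitz continuity of $B$ and $\Pi$ shows that $D_j$ and $G_0-G(0)$ are $O(M/J)$. Moreover,

$$G_{j+1}-\tilde G_{j+1}=\Pi_{j+1}(G_j-\tilde G_j)+(\Pi_{j+1}-\Pi_j)D_j-\int_{s_j}^{s_{j+1}}\{\Pi_{j+1}-\Pi(s)\}\,G'(s)\,ds .$$

The last two terms are $O(M/J^2)$, so summation gives inequality (2.7) without $\varepsilon$.

In the general case we choose a Lipschitz function $\hat F$ whose matrices $\hat B(X)$ are within distance $\eta$ of $B(X)$ on $\mathcal U$. We apply the first case to $\hat F$, starting at $\hat B(Y_0)+\Pi_0G_0$. The matrices $Z_j=\Pi_jG_j$ obey the recurrence

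$$Z_{j+1}=\Pi_{j+1}Z_j+(\Pi_{j+1}-\Pi_j)B_j,$$

and $\sum_j\|\Pi_{j+1}-\Pi_j\|$ has a bound that depends only on $c$ and $\mathcal U$. This recurrence and equation (2.5) show that the change of data alters each of $G_0$, $G_J$, $G(0)$ and $G(1)$ by at most $C_1\eta$, where $C_1$ depends only on $c$ and $\mathcal U$. The choice $\eta=\varepsilon/(4C_1)$ completes the proof. $\Box$

An example shows that transport can depend on the path. Let $n=2$ and $m=5$, with coordinates $(y,z)$. Fix the points $(0,0)$, $(\pm1,0)$ and $(0,1)$, and let the fifth point start at $(0,-1)$. The function $F=y^2z$ vanishes at all five points, so we may start with $Q=0$. Every later model has the form

$$Q=u\,yz/\sqrt2+v\,(z^2-z)/2,$$

and the two basis functions are orthonormal.

We describe the fifth point by $(y/\sqrt2,\,(z-1)/2)=r(\cos\phi,\sin\phi)$. Its interpolation condition is $u\cos\phi+v\sin\phi=2r\cos^2\phi$. Transport changes $(u,v)$ only in the direction $(\cos\phi,\sin\phi)$, so $v\cos\phi-u\sin\phi$ has the differential $-2r\cos^2\phi\,d\phi$. After a closed path we find $v=0$ and $u=-\oint2r\cos^2\phi\,d\phi$. By Green's theorem, $u$ is nonzero for every simple closed path near $(0,-1)$.

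## 3. The changes that are caused by closed paths

A *loop* is a path that begins and ends at $\bar X$. The transports along loops form a group $\Gamma$ of isometries of $\mathcal A(\bar X)$, and we let $\Gamma_0$ be the group of their linear parts. Any loop $\gamma$ can be *shrunk* through the loops $\bar X+r(\gamma-\bar X)$, $0\le r\le1$. The transport is continuous in $r$, and its linear part is smooth in $r$. In particular, $\Gamma$ is arcwise connected, and $\Gamma_0$ is contained in the group $SO(N)$ of rotations of $\mathcal N(\bar X)$.

We call a poised set *generic* if all the elements $H_{st}$, $1\le s,t\le m$, are nonzero, and if, for each $t$, the map $q\mapsto\nabla q(x_t)$ from $\mathcal N(X)$ to $\mathbb R^n$ has rank $\min(n,N)$. Each of these conditions fails only on a proper algebraic subset, provided that it holds for at least one poised set, which we now verify.

Equation (2.1) gives $H_{tt}=\frac12\|\nabla^2\ell_t\|^2$, which is positive when the points other than $x_t$ are not in a hyperplane. Then $\sum_sH_{st}=0$ provides a nonzero off-diagonal element, and relabelling puts it in any required position. For the rank condition, the quadratics with zero value and gradient at $x_t$ form a space of dimension $m^*-n-1$. The other points can be chosen successively, in any given open sets, so that vanishing at each one lowers this dimension until it is zero. Thus the kernel of the map can be given the dimension $\max(0,N-n)$.

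All the conditions are invariant under translation of $X$. Therefore the generic sets are open and dense in $\mathcal U$, although $x_1$ is fixed.

**Lemma 2:** $\Gamma_0=SO(N)$.

**Proof:** We may assume $N\ge2$. Changing the base of the loops replaces the group by a conjugate one. It is therefore sufficient to start at a generic interior set, and to move only the point $x_m=y$, within an open ball $V$ on which the set stays generic.

Let $\mathcal P$ be the space of quadratics that vanish at $x_1,\ldots,x_{m-1}$. It is the orthogonal sum of $\mathcal N(X)=\mathcal N_y$, say, and the span of $\ell_m$. Because $H_{mm}>0$, it is a Euclidean space of dimension $N+1$. The unit vector $a(y)=\ell_m/\|\nabla^2\ell_m\|$ satisfies

$$\langle a(y),p\rangle=\|\nabla^2\ell_m\|\,p(y),\qquad p\in\mathcal P. \tag{3.1}$$

Hence the vectors $a(y)$ span $\mathcal P$ when $y$ runs through any nonempty open subset of $V$. By differentiating equation (3.1) and taking $p\in\mathcal N_y$, we find that the partial derivatives $\partial_ia$ span a subspace $\mathcal T_y\subset\mathcal N_y$ of dimension $\min(n,N)$.

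For $F=0$, equation (2.5) becomes $Z'=-\langle a',Z\rangle a$, which is parallel transport on the unit sphere of $\mathcal P$. Its curvature operators are $\partial_ia\wedge\partial_ja$, where $(u\wedge v)w=\langle v,w\rangle u-\langle u,w\rangle v$. The transports along closed paths in $V$ from $y$ form a connected Lie group, whose Lie algebra $\mathfrak h_y$ contains the curvature operators at $y$ (Kobayashi and Nomizu, 1963, Chapter II, Theorems 4.2 and 8.1). Thus $\Lambda^2\mathcal T_y\subset\mathfrak h_y$, where $\Lambda^2\mathcal E$ denotes the span of the operators $u\wedge v$ with $u,v\in\mathcal E$. The lemma follows if $N\le n$. Otherwise we have $n\ge3$, because $n=2$ implies $N\le2$, and so $\dim\mathcal T_y\ge3$.

Fix $y$, and let $\mathcal E$ be a maximal subspace of $\mathcal N_y$ such that $\mathcal T_y\subset\mathcal E$ and $\Lambda^2\mathcal E\subset\mathfrak h_y$. We claim that $\mathfrak h_y$ maps $\mathcal E$ into itself. If not, then, after subtraction of an element of $\Lambda^2\mathcal E$, some element of $\mathfrak h_y$ has the form

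$$\xi=\sum_iu_i\wedge w_i+\xi^\perp ,$$

where the $u_i$ are an orthonormal basis of $\mathcal E$, where $w_i\in\mathcal E^\perp$ and $w_1\ne0$, and where $\xi^\perp\in\Lambda^2\mathcal E^\perp$.

For $A\in\Lambda^2\mathcal E$ we have $[A,\xi]=\sum_i(Au_i)\wedge w_i$. By repetition, this sum is in $\mathfrak h_y$ whenever $A$ is a product of elements of $\Lambda^2\mathcal E$. The product $(u_1\wedge u_2)^2(u_1\wedge u_3)^2$ is the projection onto $u_1$. Hence $\mathfrak h_y$ contains $u_1\wedge w_1$, and further commutators give every $u_i\wedge w_1$. This contradicts the maximality of $\mathcal E$, so the claim holds.

It follows that transport of $\mathcal E$ gives subspaces $\mathcal E_z$, $z\in V$, that are independent of the path, and that $\mathcal E_z$ is invariant under $\Lambda^2\mathcal T_z$. If $z$ is near $y$, then some $e\in\mathcal E_z$ has a nonzero projection $u$ on $\mathcal T_z$. For $v\in\mathcal T_z$ orthogonal to $u$, we have $(v\wedge u)e=\|u\|^2v$ and $(u\wedge v)v=\|v\|^2u$. Therefore $\mathcal T_z\subset\mathcal E_z$.

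We finish by the usual argument for reduction of codimension (Erbacher, 1971). Along any path near $y$, the derivatives of $a$ and of a transported basis of $\mathcal E$ lie in $\mathcal E_z+\operatorname{span}\{a(z)\}$, so this subspace is constant. It contains $a(z)$ for all $z$ near $y$, and hence it is $\mathcal P$. Thus $\mathcal E=\mathcal N_y$, as required. $\Box$

The next lemma requires more than one point to move when $N=1$. Its key equation (3.3) expresses the curvature of the transport in terms of the matrix $H$ that the updating method stores.

**Lemma 3:** If $F$ is nonquadratic, then no element of $\mathcal A(\bar X)$ is fixed by the whole of $\Gamma$.

**Proof:** Suppose that there is such an element. Its transport is independent of the path, so it defines a continuous function $G(X)\in\mathcal A(X)$ on the interior of $\mathcal U$. Let $Q$ be the corresponding interpolant, which depends on $X$. We let $d$ denote the exterior derivative with respect to $x_2,\ldots,x_m$, in the sense of distributions. Distributions will be multiplied only by smooth functions.

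Equation (2.5) gives $d(\Pi G)=(d\Pi)G$, which implies $\Pi\,dG=0$. A quadratic $p$ that is orthogonal to $\mathcal N(X)$ is equal to $\sum_tp(x_t)\ell_t$, and therefore

$$dQ=\sum_{t=2}^m\ell_t\,\omega_t,\qquad\omega_t=(dQ)(x_t). \tag{3.2}$$

The term $t=1$ is absent because $Q(\bar x_1)$ is constant. Further, since $Q(x_t)=F(x_t)$ does not depend on the other points, $\omega_t$ involves only the components of $dx_t$.

We work in a small connected neighbourhood of a generic set. Let $q\in\mathcal N(X)$ depend smoothly on $X$, and put $\theta_s=\nabla q(x_s)^Tdx_s$. Differentiating $q(x_s)=0$ gives $(dq)(x_s)=-\theta_s$. Hence $\langle\ell_t,q\rangle=0$ and formula (2.1) imply

$$\langle d\ell_t,q\rangle=-\langle\ell_t,dq\rangle=2\sum_{s=2}^mH_{st}\,\theta_s .$$

We apply $d$ to equation (3.2) and take the scalar product with $q$, which yields

$$\sum_{s=2}^m\sum_{t=2}^mH_{st}\;\theta_s\wedge\omega_t=0. \tag{3.3}$$

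Terms that belong to different unordered pairs of points vanish separately. Because every $H_{st}$ is nonzero, we obtain

$$\theta_t\wedge\omega_t=0\qquad\text{and}\qquad\theta_s\wedge\omega_t+\theta_t\wedge\omega_s=0. \tag{3.4}$$

If $N\ge2$, then the rank condition supplies, for each $t$, two choices of $q$ whose forms $\theta_t$ are linearly independent. Thus $\omega_t=0$, so $Q$ is locally constant.

If $N=1$, then we let $\langle q,q\rangle=1$. Every $\theta_t$ is nonzero, so equations (3.4) give $\omega_t=\mu\,\theta_t$, where the distribution $\mu$ is the same for all $t$. Now $\langle dq,q\rangle=0$ implies $dq=-\sum_t\ell_t\theta_t$, and hence $dQ=-\mu\,dq$. Applying $d$ again gives $d\mu\wedge\theta_t=0$ for all $t\ge2$. Since $\theta_2$ and $\theta_3$ are independent, $\mu$ is a constant. Thus the interpolant $Q+\mu q$ is locally constant.

In both cases, each generic interior set $X$ has a quadratic $P_X$ that agrees with $F$ at $\bar x_1$ and in neighbourhoods of $x_2,\ldots,x_m$. Fix such a set and an index $t\ge2$. For a dense set of points $y\in U_t$, the replacement of $x_t$ by $y$ gives another generic interior set. Its quadratic agrees with $P_X$ near the other movable points, so it is $P_X$. Hence $F=P_X$ on a dense subset of $U_t$, and by continuity on all of $U_t$. As $t$ is arbitrary, $F=P_X$ on $U$, which is a contradiction. $\Box$

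**Lemma 4:** If $F$ is nonquadratic, then $\Gamma$ contains every translation of $\mathcal A(\bar X)$. Hence it is the group of all isometries of $\mathcal A(\bar X)$ that preserve orientation.

**Proof:** If $N=1$, then $\Gamma$ is a connected group of translations of a line, and it is nontrivial by Lemma 3.

Let $N\ge2$. By conjugation and Lemma 2, the translation vectors in $\Gamma$ form a group that is invariant under $SO(N)$. If this group contains a nonzero vector, then it contains a sphere, and sums of elements of the sphere give every vector.

Otherwise the map from $\Gamma$ to $SO(N)$ is a bijection. An arcwise connected subgroup of a Lie group is a connected Lie subgroup (Yamabe, 1950), so this map is an isomorphism of Lie groups, and $\Gamma$ is compact. The average of an orbit with respect to Haar measure is then fixed by $\Gamma$, contrary to Lemma 3. $\Box$

## 4. The models that can be reached by round trips

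We convert a loop $\gamma=(\gamma_1,\ldots,\gamma_m)$ into a round trip of $J\ge2m$ moves as follows. The loop is parametrized so that $\gamma(s)=\bar X$ for $s\ge\frac12$. The $j$-th move sets $x_t=\gamma_t(j/J)$, where $t$ runs cyclically through $2,\ldots,m$. The resultant sets satisfy the first of the conditions (2.6), with a constant $c$ that depends only on $m$ and on a bound for $\|\gamma'\|$.

**Theorem 1:** If $F$ is nonquadratic, then there is a constant $C$, depending on $F$ and $\mathcal U$, such that any $G\in\mathcal A(\bar X)$ can be changed exactly into any $\hat G\in\mathcal A(\bar X)$ by a round trip of at most

$$C\,(1+\|G\|+\|\hat G\|)\,(1+\|\hat G-G\|) \tag{4.1}$$

moves. Every round trip from $G$ to $\hat G$ has at least $(\|\hat G\|^2-\|G\|^2)/C$ moves.

If instead $F$ is quadratic and $N\ge2$, then the closure of the set of matrices that round trips produce from $G$ is

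$$\{\hat G\in\mathcal A(\bar X):\ \|\hat G-\nabla^2F\|\le\|G-\nabla^2F\|\}. \tag{4.2}$$

**Proof:** Let $F$ be nonquadratic. The lower bound follows from inequality (2.4), because $B$ is bounded on $\mathcal U$.

For the upper bound, we construct $\kappa>0$ and a continuous family of loops $\gamma_w$, indexed by the ball $\{w\in\mathcal N(\bar X):\|w\|\le2\kappa\}$, with uniformly bounded derivatives. The transport along $\gamma_w$ will be a translation by a vector $\tau(w)$, where $\tau(w)=w$ on the boundary of the ball. Let $T\in\mathcal N(\bar X)$ have unit norm.

If $N=1$, then we shrink a loop that translates by $2T$, and we follow each shrunken loop by a fixed one that translates by $-T$. This gives the family with $\kappa=\frac12$.

If $N\ge2$, then we take a loop whose linear part does not fix $T$, and we let $O_r$, $0\le r\le1$, be the linear parts that occur when it is shrunk. The smooth curve $O_rT$ is not constant, so its derivative is nonzero at some $r_0\in(0,1)$. Conjugating a loop that translates by $T$ with the shrunken loop gives the translation $O_rT$. Thus we have a family of loops whose transports are the translations $O_{r_0+h}T-O_{r_0}T$, for small $|h|$.

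By Lemma 2, conjugation with fixed loops gives $N$ rotated copies of this family whose derivatives at $h=0$ are linearly independent. We join these copies, giving each one its own parameter. The total translation is a smooth function of $N$ parameters, which vanishes at the origin and has a nonsingular derivative there. The inverse function theorem provides the required family, with $\tau(w)=w$ throughout a small ball.

Let $\Phi(w)$ be the change to $G$ that is made by the round trip of $J$ moves that belongs to $\gamma_w$. It is continuous in $w$. By Lemma 1 with $\varepsilon=\kappa/2$, there is a constant $K\ge2m$ such that $J=\lceil K(1+\|G\|)\rceil$ gives $\|\Phi(w)-\tau(w)\|\le\kappa$ for all $w$. Hence every $v\in\mathcal N(\bar X)$ with $\|v\|\le\kappa$ satisfies

$$\langle\Phi(w)-v,\,w\rangle\ge0\qquad\text{when }\|w\|=2\kappa .$$

It follows from Brouwer's fixed point theorem that $\Phi(w)=v$ has a solution. So any change of norm at most $\kappa$ can be made exactly in $J$ moves. Dividing the line segment from $G$ to $\hat G$ into such changes gives the bound (4.1).

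Now let $F$ be quadratic and $N\ge2$. By subtracting $F$ from all the models, we may assume $F=0$. The closure in question, $\mathcal C$ say, is contained in the ball (4.2). It is invariant under round trips, so Lemmas 1 and 2 show that it is invariant under $SO(N)$.

Since $\Gamma_0$ is nontrivial, $\Pi$ is not constant. Hence there are a set $X\in\mathcal U$ and a matrix $T\in\mathcal N(\bar X)$ that is not in $\mathcal N(X)$. Consider the round trip that takes the points one at a time to $\bar X+r(X-\bar X)$ and back. It multiplies the norm of $T$ by a factor that is continuous in $r$, that is one at $r=0$, and that is less than one at $r=1$. By combining such trips with rotations, we find that $\mathcal C$ contains every sphere about the origin of radius at most $\|G\|$. $\Box$

## 5. The growth of the second derivative matrices

Let $G_k$ be the second derivative matrix after $k$ moves. Inequality (2.4) gives $\|G_k\|=O(k^{1/2})$. We show that this order is attained for every nonquadratic function, even if new points are not allowed to be close to current ones.

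**Theorem 2:** Let $F$ be nonquadratic and let $G_0\in\mathcal A(\bar X)$. There are positive constants $c$ and $r$ and an infinite sequence of moves such that, for all large $k$, we have $\|G_k\|\ge c\,k^{1/2}$, and the new point is at distance at least $r$ from every current point, including the one that it replaces.

**Proof:** Let $T\in\mathcal N(\bar X)$ have unit norm. We use successive round trips from the proof of Theorem 1, each one adding $\kappa T$ to the matrix. The $i$-th trip has $O(i)$ moves and ends at $G_0+i\kappa T$. Therefore inequality (2.4) implies $\|G_k\|^2\ge\kappa^2i^2-O(i)$ throughout this trip, while $k=O(i^2)$. This proves the rate of growth.

The sets of this construction stay in a compact subset of the interior of $\mathcal U$, and the lengths of the moves tend to zero. We choose $r$ to be less than the distances between the sets $U_j$, and so small that the sphere $\Sigma$ of radius $2r$ about the point $x_t$ that is going to move is always in $U_t$.

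Every nonzero $q\in\mathcal N(X)$ takes both signs on $\Sigma$. Indeed, suppose that $q\ge0$ on $\Sigma$, and put $A=\nabla^2q$. For $\|y\|=2r$ we have $y^TAy=q(x_t+y)+q(x_t-y)\ge0$, so $A$ is positive semidefinite. Each other interpolation point has the form $x_t+\lambda y$ with $\|y\|=2r$ and $\lambda>1$, and it satisfies

$$0=q(x_t+\lambda y)=\lambda\,q(x_t+y)+\tfrac12\lambda(\lambda-1)\,y^TAy .$$

Hence $Ay=0$. These vectors $y$ span $\mathbb R^n$, which implies $A=0$ and $q=0$.

By compactness, the greatest values of $q$ and of $-q$ on $\Sigma$ are at least a fixed positive multiple of $\|\nabla^2q\|$. Now the model is $Q=\sum_jF(x_j)\ell_j+q$, where the sum is uniformly bounded on $U$ and $\|\nabla^2q\|\to\infty$. Because $\Sigma$ is connected, it follows that, for large $k$, some $x'\in\Sigma$ satisfies $Q(x')=F(x')$.

We replace the move from $x_t$ to $x^+$ by a move to $x'$ and then a move to $x^+$. The first does not alter $Q$, so the second gives the same model as before. Both new points have the required separation once $\|x^+-x_t\|\le r$, and the number of moves is at most doubled. $\Box$

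In a minimization calculation the points usually converge. We therefore let $\bar x_1=0$, and we consider sequences of sets

$$X_k\in x^*+\rho_k\,\mathcal U,\qquad k\ge k_0, \tag{5.1}$$

where consecutive sets differ in at most one point. We assume that the positive radii $\rho_k$, $k\ge1$, decrease monotonically to zero, and that $k^\nu\rho_k$ is nondecreasing for some $\nu<1$. We put $S_k=\sum_{j=1}^k\rho_j^2$. The upper bound below is an estimate of the "bounded deterioration" kind of Broyden, Dennis and Moré (1973). The main assertion is that it is sharp for each admissible function.

**Theorem 3:** Let the radii be as above. Let $F$ be three times continuously differentiable near $x^*$, and let its third derivatives at $x^*$ not all be zero. Every sequence (5.1) gives $\|G_k\|=O(S_k^{1/2})$. If $S_k\to\infty$, then there are $k_0$, $c>0$ and a sequence (5.1) such that, for every initial model, $\|G_k\|\ge c\,S_k^{1/2}$ holds for all large $k$. In particular, all sequences (5.1) give bounded matrices if and only if $\sum\rho_k^2$ is finite.

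**Proof:** We subtract the second order Taylor polynomial of $F$ at $x^*$ from $F$ and from all the models. Then $F(x^*+y)=P(y)+o(\|y\|^3)$, where $P$ is a nonzero homogeneous cubic. Put $Y_k=(X_k-x^*)/\rho_k$, and let $B_P$ be the matrix (2.2) for the function $P$. Scaling the Lagrange functions gives

$$\Pi(X_k)=\Pi(Y_k),\qquad B(X_k)=\rho_k\{B_P(Y_k)+o(1)\}, \tag{5.2}$$

uniformly for $Y_k\in\mathcal U$. Thus $\|B(X_k)\|\le C_2\rho_k$ for large $k$, and inequality (2.4) proves the first assertion.

Let $S_k\to\infty$. Since updates do not increase distances, it is sufficient to treat one initial model. We take $Y_{k_0}=\bar X$ and $G_{k_0}=B(X_{k_0})$, so that $\|G_k\|\le C_2S_k^{1/2}$. By Lemma 4, there is a loop $\gamma$, parametrized as in Section 4, whose transport for the function $P$ is a translation by $2T$, where $\|T\|=1$.

The sequence consists of consecutive passes round this loop. A pass that begins at index $k$ has

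$$J=\lceil K\,S_k^{1/2}/\rho_k\rceil \tag{5.3}$$

moves, where $K\ge1$ is chosen below. Its $j$-th move sets $x_t=x^*+\rho_{k+j}\gamma_t(j/J)$, with $t$ running cyclically through $2,\ldots,m$.

We may assume $\nu>\frac12$. Then the inequalities $\rho_k\le\rho_j\le(k/j)^\nu\rho_k$, $j\le k$, imply $J\ge k^{1/2}$ and $J=O(k^\nu)$. In particular, $J/k\to0$ and $\rho_{k+J}/\rho_k\to1$. Each movable point of $X_{k+j}$ was placed within the last $m$ moves or is an initial point, and the radius changes by a factor $1+O(1/k)$ in that time. Hence, if $k_0$ is large, then $Y_{k+j}$ is in $\mathcal U$ and is within distance $c_0/J$ of $\gamma(j/J)$, where $c_0$ is independent of $K$.

We apply Lemma 1, with $\varepsilon=\frac12$, to the function $P$ and the matrices $G_{k+j}/\rho_k$ and $B(X_{k+j})/\rho_k$. We pick $K\ge2C(1+C_2)$, where $C$ is the constant of that lemma. Then we pick $k_0$ so large that the previous paragraph applies and that equation (5.2) gives the last of the conditions (2.6). The right hand side of inequality (2.7) is at most one, so $(G_{k+J}-G_k)/\rho_k$ is within distance one of $2T$. Thus each pass has the properties

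$$\langle G_{k+J}-G_k,\,T\rangle\ge\rho_k\qquad\text{and}\qquad S_{k+J}^{1/2}-S_k^{1/2}\le\frac{J\rho_k^2}{2S_k^{1/2}}\le K\rho_k .$$

Summation gives $\|G_k\|\ge S_k^{1/2}/K-O(1)$ at the ends of the passes. Within a pass, inequality (2.4) gives $\|G_{k+j}\|^2\ge\|G_{k+J}\|^2-C_2^2J\rho_k^2$, and we have $J\rho_k^2\le2K\rho_kS_k^{1/2}=o(S_k)$. Hence the lower bound holds for all large $k$. $\Box$

For example, $x^*$ may be the minimizer of a strongly convex polynomial whose third derivative there is nonzero. The greatest growth is then of order $k^{1/2-\alpha}$ when $\rho_k=k^{-\alpha}$ with $0<\alpha<\frac12$, and of order $(\log k)^{1/2}$ when $\rho_k=k^{-1/2}$.

## 6. Random points and discussion

So far the points have been designed to cause growth. In Test 1 of Powell (2004), however, each new point $x^+$ is drawn independently and uniformly from the closed unit ball $D$, and the dismissed index is the least $t$ that maximizes $|\ell_t(x^+)|$. We allow any poised initial set in $D$ and any initial interpolant. We measure poisedness by

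$$\Lambda(X)=\max_j\max_{x\in D}|\ell_j(x)| .$$

The following theorem concerns only the iterations on which $\Lambda$ is bounded, so its conclusion is not due to nearly singular current sets.

**Theorem 4:** Let $F$ be continuous on $D$, and let it agree with no quadratic on any nonempty open subset of $D$. There is a constant $L$, depending only on $m$ and $n$, such that, with probability one, the random process above gives

$$\sup\{\|G_k\|:\ \Lambda(X_k)\le L\}=\infty. \tag{6.1}$$

**Proof:** Let $\sigma_t$ be the denominator of Powell's formula for updating $H$. His equation (5.18) is $H_{tt}^+=H_{tt}/\sigma_t$, while Cramer's rule gives $H_{tt}\det W=H^+_{tt}\det W^+$. Hence $\det W^+=\sigma_t\det W$, the case $H_{tt}=0$ following by continuity. His Lemma 2 implies $\sigma_t\ge\ell_t(x^+)^2$, and the choice of $t$ with $\sum_j\ell_j=1$ gives $|\ell_t(x^+)|\ge1/m$.

By compactness, there is a constant $\zeta>0$ such that every quadratic $p$ satisfies $|p|\ge\zeta\max_D|p|$ on at least half of $D$. Therefore, when $\Lambda(X)>L_0=3m/\zeta$, the expected increase in $\log|\det W|$ is at least $\log(\zeta\Lambda(X)/m)>1$. Since $|\det W|$ is bounded above, the expected time to reach

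$$\mathcal K=\{X\in D^m:\ X\text{ is poised and }\Lambda(X)\le L_0\}$$

is finite from every poised set. Thus $\mathcal K$ is visited infinitely often with probability one.

The set $\mathcal K$ is compact. Indeed, along a convergent sequence in $\mathcal K$, the Lagrange functions have convergent subsequences. Their limits satisfy the Lagrange conditions and reproduce linear polynomials, so the limiting set is poised, and $\Lambda$ is continuous there.

Let $L=L_0+1$ and fix $R>0$. Consider any state $(X,G)$ with $X\in\mathcal K$, $G\in\mathcal A(X)$ and $\|G\|\le R$. We shift the points slightly, one at a time, to a set $\bar X$ in the interior of $D$. Then we apply Theorem 1, with a small $\delta$, to obtain a matrix of norm greater than $R$. If the shifts and $\delta$ are small enough, then all the sets have $\Lambda<L$. Further, each new point is so near to the one that it replaces that $|\ell_t(x^+)|$ is strictly the largest of the numbers $|\ell_j(x^+)|$, so the process dismisses the intended point.

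These strict inequalities persist under small changes to the state and to the new points. By compactness, there are $\pi>0$ and an integer $J$ such that, from every one of these states, $\|G\|>R$ and $\Lambda<L$ occur together within $J$ iterations with probability at least $\pi$.

If the supremum (6.1) were at most $R$, then every visit to $\mathcal K$ would provide such a state, and all of these infinitely many trials would fail. That event has probability zero, and the theorem follows by letting $R$ run through the integers. $\Box$

The Frobenius norm is not the cause of Theorem 1. When $N\ge2$, that theorem also holds if the change to the model is measured by any fixed positive definite scalar product on quadratics, such as the $H^2$ product of Xie and Yuan (2023) on a fixed ball. One works with the polynomials instead of their second derivative matrices, and one defines $H_{st}=\frac12\langle\ell_s,\ell_t\rangle$. Then formula (2.1) is retained and $H_{tt}$ is positive, while the off-diagonal elements have to be nonzero only in the case $N=1$ of Lemma 3.

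Our results do not assert that the trust region steps of NEWUOA generate the sequences of Sections 4 and 5. The constants depend on $F$ and $\mathcal U$, and Theorem 4 gives no rate of growth. Moreover, the matrices are bounded if the points are drawn from a finite set, by the theorem of Meshulam (1996), or if the radii of Theorem 3 are square summable. What the results establish is that smoothness, uniform poisedness and separation of the points are not enough. For every nonquadratic function, a bound on the updated matrices has to depend on further information about the choice of the points, or on a safeguard that discards some of the memory of the model.
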